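# The Cost of Monotonicity and of Dominant Strategies in Procurement with Private Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A buyer procures a fixed quantity, or all available capacity if that is less, from risk-neutral suppliers with independent types. Each supplier has a private marginal cost in $\{0,\dots,r\}$ and a private capacity in $\{1,\dots,k\}$ that she cannot overstate. The network approach of Malakhov and Vohra restricts attention to monotone allocation rules. We determine exactly, for every $r$ and $k$, the worst-case factor by which this restriction raises the buyer's expected payment. It is the harmonic number $H_r$ when $k\ge r$, and it tends to $k$ as $r$ grows. The worst-case factor for requiring dominant strategies is $\Theta(\min\{k,\log 2rk\})$. It never exceeds $k$, and it approaches $k$ as $r$ grows, even with two identically distributed suppliers. The upper bounds for dominant strategies are achieved by a deterministic auction that irons virtual costs unit by unit.

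*JEL Classification:* C61, D44, D82

*Keywords:* Procurement, Capacity Constraints, Networks, Ironing, Dominant Strategies

## 1 Introduction

Malakhov and Vohra (2004, Section 5) solve an auction problem with two-dimensional types. Each bidder has a constant marginal value and a capacity, which she may understate but not inflate. They point to procurement as the setting where this assumption is natural. They also observe that incentive compatibility does not force the expected allocation to increase with capacity, and they impose that monotonicity as a restriction. If virtual values are monotone in both coordinates (the *regular* case), a greedy rule is optimal, and it can be implemented in dominant strategies.

How much of this survives without regularity? We answer the question for procurement. Let OPT be the least expected payment of a Bayesian mechanism, MON the least payment of a monotone one, and DS the least payment of a dominant-strategy one. With independent types, costs in $\{0,\dots,r\}$ and capacities in $\{1,\dots,k\}$, the worst cases are as follows.

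| Ratio | Supremum over instances | Theorems |
|---|---|---|
| MON/OPT | exactly $G(r,k)$, defined in (4), of order $\min\{k,\log 2r\}$ | 1, 2 |
| DS/OPT | $\Theta(\min\{k,\log 2rk\})$ | 4, 5, 6 |
| DS/MON | $\Theta(\log 2k)$ | 4, 6 |

The first two suprema tend to exactly $k$ as $r\to\infty$. Thus two capacity levels already suffice for either restriction to nearly double the buyer's bill. All lower bounds use identically distributed suppliers and hold against randomized and asymmetric mechanisms. The upper bounds allow suppliers to have different distributions.

The closest earlier work treats the regular case. Besides Malakhov and Vohra (2004, 2009), this includes the procurement auction of Iyengar and Kumar (2008) and its extension by Bhat et al. (2015). For a single buyer, Fiat et al. (2016) solve the related FedEx problem without regularity, and Devanur, Haghpanah and Psomas (2017) allow inflation under a concavity condition. We know of no earlier worst-case bounds on the three ratios above.

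With one-dimensional independent types and linear utilities, Bayesian and dominant-strategy implementation are equivalent (Manelli and Vincent (2010), Gershkov et al. (2013)). Strict revenue gaps are known for several goods (Tang and Wang (2016), Yao (2017), Yin (2026)), although for additive bidders with independent values the ratio is bounded by a constant (Yao (2015)). Here a single homogeneous good produces an unbounded ratio, and we find its order.

Two tools are adapted from earlier work. The sum-of-squares argument in Lemma 3 follows Gutmann et al. (1991) and Gershkov et al. (2013). Section 4 combines ironing by isotonic regression, as in Bedard, Goeree and Sun (2023), with ironing at each quantity level, as in Toikka (2011).

Section 2 gives the model and a motivating example. Section 3 determines the cost of monotonicity. Section 4 constructs the ironed auction, and Section 5 bounds the cost of dominant strategies. Section 6 discusses two modeling choices, and Section 7 concludes.

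## 2 Setup and Motivating Example

Fix integers $r,k\ge1$. An *instance* is described as follows.

1. There are $n\ge2$ risk-neutral suppliers. A type is a pair $(i,j)\in T=\{0,\dots,r\}\times\{1,\dots,k\}$, where $i$ is the marginal cost and $j$ the capacity.
2. Types are independent. Supplier $h$ has type $(i,j)$ with probability $f^h_{ij}>0$. A profile is written $t$, and the profile of $h$'s rivals $t^{-h}$.
3. Type $(i,j)$ can report any $(i',j')$ with $j'\le j$.
4. The buyer needs $Q$ units, where $Q$ is a positive integer.

An *allocation rule* specifies quantities with $0\le a^h(t)\le j_h$ and $\sum_h a^h(t)=\min\{Q,\sum_h j_h\}$. Fractional quantities stand for lotteries over integer ones.

Let $A^h_{ij}$ and $P^h_{ij}$ be the expected quantity and payment of supplier $h$ when she reports $(i,j)$. Her rent is $U^h_{ij}=P^h_{ij}-iA^h_{ij}$. We drop $h$ when only one supplier is involved. Every mechanism must satisfy Bayesian incentive compatibility (IC),

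$$U_{ij}\ge U_{i'j'}+(i'-i)A_{i'j'}\qquad\text{for all } i,i' \text{ and } j'\le j,\tag{1}$$

and individual rationality (IR), $U_{ij}\ge0$. It is a *dominant-strategy* mechanism if (1) also holds conditionally on each $t^{-h}$.

Call $(i,j)$ *better* than $(i',j')$ if $i\le i'$ and $j\ge j'$. An array indexed by types is *monotone* if it is weakly larger at better types. A rule is *monotone* if each $A^h$ is monotone. This is the restriction of Malakhov and Vohra. A rule is *ex post monotone* if each $a^h(\cdot,t^{-h})$ is monotone.

OPT, MON and DS denote the least expected total payment over all mechanisms, monotone mechanisms and dominant-strategy mechanisms. All three are positive. We write $H_m=\sum_{l=1}^m1/l$, $x^+=\max\{x,0\}$ and $\langle x\rangle=\min\{1,x^+\}$. For an array $x$, put

$$R_{ij}(x)=\sum_{i'>i}x_{i'j}.$$

**Lemma 1**

*(a) In every mechanism, $A$ is nonincreasing in $i$, $U$ is monotone, and $U\ge R(A)$.*

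*(b) A monotone rule can be implemented with rents $R(A)$. If it is ex post monotone, this can be done in dominant strategies, with nonnegative rent at every profile.*

*(c) In a dominant-strategy mechanism, $U^h_{0k}\ge E[w^h]$, where*
$$w^h(t^{-h})=\max_{(i,j)\in T}\ i\,a^h((i,j),t^{-h}).$$

**Proof.** (a) The constraints between adjacent costs give $A_{ij}\le U_{i-1,j}-U_{ij}\le A_{i-1,j}$. Taking $i'=i$ in (1) shows that $U$ is nondecreasing in $j$. With IR, the claims follow.

(b) For $j'\le j$ we have
$$R_{ij}(A)\ge R_{ij'}(A)\ge R_{i'j'}(A)+(i'-i)A_{i'j'}.$$
The first step uses monotonicity in capacity and the second monotonicity in cost. For an ex post monotone rule, apply this at each $t^{-h}$.

(c) Fix $t^{-h}$, and let $u_{ij}$ and $a_{ij}$ be the rents and quantities there. Then $u_{0k}\ge u_{ij}+ia_{ij}\ge u_{r1}+ia_{ij}$. Maximize over $(i,j)$, take expectations, and use $U_{r1}\ge0$. ■

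Every $P_{ij}$ is nonnegative and $P_{0k}=U_{0k}$, so

$$\text{expected total payment}\ \ge\ \sum_h f^h_{0k}U^h_{0k}.\tag{2}$$

Call integers $0=c_0<c_1\le\dots\le c_k\le r$ a sequence of *thresholds*. In a monotone mechanism, $A_{ik}\ge A_{c_j,j}$ whenever $i\le c_j$. Lemma 1(a) therefore gives

$$U_{0k}\ge\sum_{j=1}^k(c_j-c_{j-1})A_{c_j,j}.\tag{3}$$

### 2.1 Motivating Example

Let $r=k=2$, and suppose that a supplier's expected quantities are as follows.

| | $i=0$ | $i=1$ | $i=2$ |
|---|---|---|---|
| $j=1$ | 1 | 1 | 0 |
| $j=2$ | 2 | 1/2 | 1/2 |

Paying a fee of 1 to every type with a positive entry satisfies IC and IR. To make the array monotone without lowering any entry, we must raise $A_{12}$ to 1. The path $(0,2)\to(1,2)\to(2,2)$ then forces a rent of $3/2$ for the best type. Her rent had been the larger of two opportunities, and monotonicity places both on one path.

More generally, given thresholds and $\alpha>0$, call $A$ a *flat-fee array with fee $\alpha$* if

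$$A_{0j}\ge\alpha/c_j,\qquad A_{ij}=\alpha/c_j\ \ (1\le i\le c_j),\qquad A_{ij}=0\ \ (i>c_j).$$

**Lemma 2** *Suppose that, under some rule, each supplier's expected quantities are nonincreasing in cost and are entrywise within $\eta$ of a flat-fee array with fee $\alpha$. Then $\mathrm{OPT}\le n\,(\alpha+r(|T|+1)\eta)$.*

**Proof.** For the flat-fee array $A$, pay $\alpha$ if $i\le c_j$ and nothing otherwise. Then $U_{ij}=\alpha(1-i/c_j)^+$. A report with capacity $j'\le j$ yields either zero or at most $\alpha(1-i/c_{j'})\le U_{ij}$. So IC and IR hold.

Let $A'$ be the actual array. Form the network on $T$ with an edge of length $(i'-i)A'_{i'j'}$ from $(i,j)$ to $(i',j')$ whenever $j'\le j$. A cycle stays within one capacity level, where $R(A')$ satisfies (1), so no cycle has positive length.

Let $U'_{ij}$ be the length of a longest path starting at $(i,j)$, allowing the empty path. These rents satisfy IC and IR. A longest path can be taken to have fewer than $|T|$ edges, and its length computed with $A$ is at most $U_{ij}$. Hence $U'_{ij}\le U_{ij}+r|T|\eta$. Also $iA'_{ij}\le iA_{ij}+r\eta$. Adding these bounds each payment as required. ■

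Two of our examples use *clearing rules*. Give each type a continuous nondecreasing curve $S_{ij}(\theta)$ that equals $0$ for small $\theta$ and $j$ for large $\theta$. At each profile choose $\theta$ so that the curves sum to the required quantity, and let each supplier deliver her $S_{ij}(\theta)$. The quantities do not depend on which such $\theta$ is chosen.

If $S_{ij}\ge S_{i+1,j}$ throughout, a supplier's quantity is nonincreasing in her cost. To see this, suppose she lowers her cost. If $\theta$ does not fall, her quantity does not fall. If $\theta$ falls, her rivals supply weakly less of an unchanged total.

## 3 The Cost of Monotonicity

Define

$$G(r,k)=\max_{0=c_0<c_1\le\dots\le c_k\le r}\ \sum_{j=1}^k\frac{c_j-c_{j-1}}{c_j}.\tag{4}$$

The $j$th term is at most $1$, and at most $\sum_{c_{j-1}<l\le c_j}1/l$. So $1\le G(r,k)\le\min\{k,H_r\}$, and $G(r,k)=H_r$ when $k\ge r$. Geometric thresholds show that $G(r,k)\ge\frac12\min\{k,1+\lfloor\log_2r\rfloor\}$ and that $G(r,k)\to k$ as $r\to\infty$.

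### 3.1 An Upper Bound

Raising expected quantities until they are monotone would buy too much. The next lemma removes the excess.

**Lemma 3** *Let a rule have expected quantities $A^h$, and let $Y^h\ge A^h$ be monotone arrays. There is a monotone rule whose expected quantities are at most $Y^h$ and whose expected production cost is no larger.*

**Proof.** The rules that satisfy the bounds $Y^h$ and the bound on production cost form a nonempty compact set. Choose from it a rule $b$ that minimizes $E[\sum_h b^h(t)^2]$, and let $B^h$ be its expected quantities.

Suppose that $\sigma$ is better than $\tau$ but $B^h_\sigma<B^h_\tau$. Then $B^h_\sigma<Y^h_\tau\le Y^h_\sigma$. Also, $b^h(\sigma,s)<b^h(\tau,s)$ for some rival profile $s$. Thus $h$ has spare capacity at $(\sigma,s)$, so the total bought there is $Q$. The total at $(\tau,s)$ is at most $Q$. Hence some rival $g$ has $b^g(\sigma,s)>b^g(\tau,s)$.

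Move $\delta/f^h_\sigma$ units from $g$ to $h$ at $(\sigma,s)$, and $\delta/f^h_\tau$ units from $h$ to $g$ at $(\tau,s)$. The strict inequalities make this feasible for small $\delta>0$. The array $B^g$ is unchanged, and $B^h\le Y^h$ still holds. Production cost changes by $\delta\Pr(s)(i_\sigma-i_\tau)\le0$. The derivative of the objective at $\delta=0$ is

$$2\Pr(s)\left[b^h(\sigma,s)-b^h(\tau,s)+b^g(\tau,s)-b^g(\sigma,s)\right]<0.$$

This contradicts the choice of $b$. ■

**Theorem 1** *In every instance, $\mathrm{MON}\le G(r,k)\,\mathrm{OPT}$.*

**Proof.** Let $x_1,\dots,x_k$ be nonnegative nonincreasing sequences of length $r$, each with sum at most 1. We claim that

$$\sum_{l=1}^r\max_j x_j(l)\le G(r,k).\tag{5}$$

By raising first entries, we may assume that each sum is 1. Each $x_j$ is then a convex combination of the sequences $\frac1c\mathbf 1\{l\le c\}$, for $c=1,\dots,r$. The left side of (5) is convex, so it suffices to take each $x_j$ of this form, with parameter $c_j$. After sorting the $c_j$, the left side is the sum in (4). This proves (5).

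Take an optimal mechanism and put $Y_{ij}=\max_{j'\le j}A_{ij'}$, a monotone array. For each $j'\le j$, the sequence $(A_{i+1,j'},\dots,A_{rj'})$ is nonincreasing and has sum at most $U_{ij'}\le U_{ij}$. Padding with zeros and scaling (5) gives $R_{ij}(Y)\le G(r,k)U_{ij}$.

Now apply Lemmas 3 and 1(b). They yield a monotone mechanism with no larger production cost and with rents at most $G(r,k)$ times the original ones. Payment is production cost plus rent. ■

### 3.2 A Matching Example

**Theorem 2** *For all $r,k\ge1$, there are instances with identically distributed suppliers in which $\mathrm{MON}/\mathrm{OPT}$ is arbitrarily close to $G(r,k)$.*

**Proof.** Take thresholds attaining $G=G(r,k)$. Put $\Delta_j=c_j-c_{j-1}$, fix $0<\varepsilon<1/r$, and let $\varphi=1-\varepsilon c_k$.

For large $n$, give every type other than $(0,k)$ probability $n^{-2}$, and add $\varepsilon\Delta_j$ to the probability of $(c_j,j)$. Type $(0,k)$ receives the remainder, which tends to $\varphi$. Set

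$$Q=\lfloor n(k\varphi+\varepsilon G/2)\rfloor.$$

Consider the clearing rule with curves

$$S_{ij}(\theta)=\begin{cases}j\langle\theta+1\rangle & i=0,\\ \min\{j,\theta^+/c_j\} & 1\le i\le c_j,\\ j\langle\theta-rk\rangle & i>c_j.\end{cases}$$

These are nonincreasing in $i$. For each $\theta\in[0,1]$, total supply divided by $n$ converges in probability to $k\varphi+\varepsilon G\theta$. This remains true conditionally on any one supplier's type.

Therefore total capacity exceeds $Q$ with probability tending to one, and the clearing value converges in probability to $1/2$. Expected quantities converge to a flat-fee array with fee $1/2$. By Lemma 2, $\mathrm{OPT}\le n/2+o(n)$.

Any rule buys $Q-o(n)$ units in expectation. At most $nk\varphi$ of these come from type $(0,k)$, and the probabilities $n^{-2}$ account for $o(1)$. Hence

$$\varepsilon\sum_h\sum_j\Delta_jA^h_{c_j,j}\ge n\varepsilon G/2-o(n).$$

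By (2) and (3), $\mathrm{MON}\ge\varphi nG/2-o(n)$. Let $n\to\infty$ and then $\varepsilon\to0$. ■

## 4 Ironing

We next find the best ex post monotone mechanism, without assuming regularity. Following Myerson (1981), define the virtual cost

$$\psi_{ij}=i+\frac{1}{f_{ij}}\sum_{i'<i}f_{i'j}.$$

Exchanging the order of summation shows that every array $x$ satisfies

$$\sum_T f_{ij}R_{ij}(x)=\sum_T f_{ij}(\psi_{ij}-i)x_{ij}.\tag{6}$$

Let $T_\ell=\{(i,j)\in T:j\ge\ell\}$ be the set of types that have an $\ell$th unit. Let $\psi^\ell$ minimize $\sum_{T_\ell}f_{ij}(\psi_{ij}-y_{ij})^2$ over arrays $y$ on $T_\ell$ for which $-y$ is monotone. This is an isotonic regression. We use three standard properties (Robertson, Wright and Dykstra (1988), Sections 1.3 and 1.4).

- **(I1)** $\sum_{T_\ell}f_{ij}(\psi_{ij}-\psi^\ell_{ij})x_{ij}\ge0$ for every monotone $x$ on $T_\ell$.
- **(I2)** The same sum is zero if $x_{ij}$ is a function of $\psi^\ell_{ij}$.
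- **(I3)** $\psi^\ell_\tau=\min_L\max_W\mathrm{Av}(W)$, where $\mathrm{Av}(W)$ is the $f$-weighted average of $\psi$ on $W$. Here $L\subseteq T_\ell$ contains $\tau$ and is closed under passing to better types. The set $W\subseteq L$ contains $\tau$ and is closed under passing to worse types within $L$.

Property (I3) implies

$$i\le\psi^1_{ij}\le\psi^2_{ij}\le\dots\le\psi^j_{ij}.\tag{7}$$

For the first inequality, let $W$ consist of $(i,j)$ and all worse types in $L$. Each has virtual cost at least $i$. For the others, note that every $L$ allowed for $\ell+1$ is allowed for $\ell$, and the inner maximum does not involve $\ell$.

The *merit-order auction* works as follows. A supplier who reports $(i,j)$ offers units $\ell=1,\dots,j$ with scores $\psi^\ell_{ij}$, computed from her own distribution. Sort all units by increasing score, breaking ties first by supplier and then by $\ell$. Buy the first $\min\{Q,\sum_hj_h\}$ units. Pay supplier $h$

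$$i\,a^h((i,j),t^{-h})+\sum_{i'>i}a^h((i',j),t^{-h}).$$

Let MER be the expected total payment. The scores do not depend on $n$ or $Q$. In the regular case they equal $\psi$, and we recover the greedy rule of Malakhov and Vohra.

**Theorem 3** *The merit-order auction is a deterministic, ex post monotone, dominant-strategy mechanism. It has the least expected payment among ex post monotone mechanisms, and this payment equals the expected total score of the units it buys.*

**Proof.** By (7), a supplier's units appear in the list in the order $1,\dots,j$. So her unit $\ell$ is bought exactly when at most $Q-\ell$ rival units precede it. That number depends on her type only through $\psi^\ell_{ij}$, and is nondecreasing in it. A better type has weakly more units and weakly lower scores. The rule is thus ex post monotone, and Lemma 1(b) applies.

Take any ex post monotone mechanism. Split $a^h(t)$ into the amounts $\langle a^h(t)-\ell+1\rangle$ for $\ell\le j_h$. Their expectations $Z^\ell_{ij}$ are monotone on $T_\ell$. By Lemma 1(a), (6) and (I1), the supplier's expected payment is at least

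$$\sum_\ell\sum_{T_\ell}f_{ij}\psi_{ij}Z^\ell_{ij}\ \ge\ \sum_\ell\sum_{T_\ell}f_{ij}\psi^\ell_{ij}Z^\ell_{ij}.$$

Summed over suppliers, the right side is the expected total score. The merit-order auction minimizes total score at every profile, even among fractional purchases. For that auction the payment equals the left side, and the two sides agree by (I2). ■

In particular, both MON and DS lie between OPT and MER.

## 5 The Cost of Dominant Strategies

### 5.1 Upper Bounds

**Theorem 4** *In every instance,*

$$\mathrm{MER}\le\min\{k,\ 4\log_2(2rk)\}\cdot\mathrm{OPT}\qquad\text{and}\qquad\mathrm{MER}\le H_k\cdot\mathrm{MON}.$$

**Proof.** Take any mechanism. For each supplier define

$$y^\ell_{ij}=\max_{\ell\le j'\le j}\frac{A_{ij'}}{j'},\qquad Y_{ij}=\sum_{\ell=1}^jy^\ell_{ij}.$$

The array $y^\ell$ is monotone on $T_\ell$ and is at least $A_{ij}/j$. By (7) and (I1),

$$\sum_{T_\ell}f_{ij}(\psi^\ell_{ij}-i)\frac{A_{ij}}{j}\le\sum_{T_\ell}f_{ij}(\psi^\ell_{ij}-i)y^\ell_{ij}\le\sum_{T_\ell}f_{ij}(\psi_{ij}-i)y^\ell_{ij}.$$

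Spread each supplier's quantity evenly over her units. By Theorem 3, the resulting expected total score is at least MER. Summing the last display over $\ell$ and $h$, and using (6), we obtain

$$\mathrm{MER}\le\sum_h\sum_Tf^h_{ij}\left(iA^h_{ij}+R_{ij}(Y^h)\right).$$

It remains to bound $R_{ij}(Y)$ by the stated multiples of $U_{ij}$.

*The factor $H_k$.* If $A$ is monotone, then $y^\ell_{ij}\le A_{ij}/\ell$. So $R_{ij}(Y)\le H_kU_{ij}$.

*The factor $k$.* Replacing each maximum by a sum gives $Y_{ij}\le\sum_{j'\le j}A_{ij'}$. So $R_{ij}(Y)\le\sum_{j'\le j}U_{ij'}\le kU_{ij}$.

*The logarithmic factor.* We cut the lattice into dyadic cells and telescope along diagonals. Fix $(i,j)$. For integers $x\ge0$ and $y\ge1$, put

$$V(x,y)=U_{\min\{i+x,r\},\,\min\{y,j\}}.$$

This lies in $[0,U_{ij}]$, is nonincreasing in $x$, and is nondecreasing in $y$. Let $p$ range over $0,\dots,\lfloor\log_2r\rfloor$ and $q$ over $0,\dots,\lfloor\log_2k\rfloor$. Define

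$$M_q(x)=\max\{A_{i+x,j'}:\ 2^q\le j'<2^{q+1},\ j'\le j\},$$

with value zero if there is no such $j'$ or if $i+x>r$.

Capacities in block $q$ enter $y^\ell$ only for $\ell<2^{q+1}$, and they contribute at most $M_q(x)/2^q$. Hence $Y_{i+x,j}\le2\sum_qM_q(x)$. Since $M_q$ is nonincreasing,

$$R_{ij}(Y)\le2\sum_{p,q}2^pM_q(2^p).$$

Put $x_p=2^p$ and $x_{-1}=0$. If $j'$ attains $M_q(x_p)>0$, then (1) gives

$$(x_p-x_{p-1})M_q(x_p)\le U_{i+x_{p-1},j'}-U_{i+x_p,j'}\le V(x_{p-1},2^{q+1})-V(x_p,2^q).$$

The outer inequality also holds when $M_q(x_p)=0$. As $2^p\le2(x_p-x_{p-1})$, we get

$$R_{ij}(Y)\le4\sum_{p,q}\left[V(x_{p-1},2^{q+1})-V(x_p,2^q)\right].$$

On each diagonal where $p+q$ is constant, the sum telescopes to at most $U_{ij}$. There are at most $\log_2(2rk)$ diagonals. ■

### 5.2 A Small Market

Under Bayesian incentives, the best type must choose one false report against all rival profiles. Under dominant strategies, she must be compensated for the best false report against each profile. The next example makes up to $k$ different reports attractive on disjoint events.

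**Theorem 5** *Let $n\ge2$, $b\ge4$ and $1\le m\le k$ be integers with $b^{m-1}\le r$. There is a sequence of instances with $n$ identically distributed suppliers along which both $\mathrm{DS}/\mathrm{OPT}$ and $\mathrm{MON}/\mathrm{OPT}$ have lower limit at least $m(1-3/b)$.*

**Proof.** Take $Q=(n-2)k+1$ and thresholds $c_j=b^{\min\{j,m\}-1}$. Define $\gamma_m,\dots,\gamma_1$ in turn by

$$\frac{\gamma_j}{2}+\sum_{l=j+1}^m\gamma_l=\frac1{c_j}.\tag{8}$$

Then $\gamma_m=2/c_m$. If $j<m$ and all later $\gamma_l$ are positive, their sum is at most $2/c_{j+1}$, by (8) for $j+1$. Downward induction gives

$$\gamma_jc_j\ge2(1-2/b)>0.\tag{9}$$

Give every type other than $(0,k)$ probability $\varepsilon^2$, and add $\varepsilon\gamma_j$ to the probability of $(c_j,j)$ for $j\le m$. Type $(0,k)$ receives the remainder. We let $\varepsilon\to0$ with everything else fixed.

*A cheap Bayesian mechanism.* Let the rank $\rho_{ij}$ be $0$ if $i=0$, be $\min\{j,m\}$ if $1\le i\le c_j$, and be $m+1$ otherwise. Use the clearing rule with curves

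$$S_{ij}(\theta)=\min\{j,\ k(\theta-\rho_{ij})^+\}.$$

The curves are nonincreasing in $i$, and the rule exhausts lower ranks first.

Consider a supplier with positive cost. If all her rivals have type $(0,k)$, she supplies nothing. If one rival has type $(c_l,l)$ with $l\le m$ and the rest have type $(0,k)$, one unit remains after rank zero. She supplies $1$, $1/2$ or $0$ according as her rank is below, equal to or above $l$. All other rival profiles have total probability $O(\varepsilon^2)$.

By (8), and since $A_{0j}\ge A_{1j}$, expected quantities are within $O(\varepsilon^2)$ of a flat-fee array with fee $(n-1)\varepsilon$. Lemma 2 gives

$$\mathrm{OPT}\le n(n-1)\varepsilon+O(\varepsilon^2).$$

*The lower bounds.* For $j\le m$ and $g\ne h$, let $t^{gh,j}$ be the profile in which $g$ and $h$ have type $(c_j,j)$ and everyone else has type $(0,k)$. Under any rule, $g$ and $h$ together supply at least one unit there. So the numbers $x^h_j=\sum_{g\ne h}a^h(t^{gh,j})$ satisfy

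$$\sum_hx^h_j\ge n(n-1)/2.$$

For fixed $h$, different pairs $(g,j)$ give different rival profiles, each of probability at least $(1-O(\varepsilon))\varepsilon\gamma_j$. In a dominant-strategy mechanism, Lemma 1(c) therefore gives

$$U^h_{0k}\ge(1-O(\varepsilon))\,\varepsilon\sum_{j\le m}\gamma_jc_jx^h_j.$$

In a monotone mechanism, $A^h_{c_j,j}\ge(1-O(\varepsilon))\varepsilon\gamma_jx^h_j$. So (3) gives the same bound multiplied by $1-1/b$. In either case, (2) and (9) show that the total payment is at least

$$(1-O(\varepsilon))\,n(n-1)\varepsilon\,m(1-1/b)(1-2/b).$$

Finally, $(1-1/b)(1-2/b)\ge1-3/b$. ■

### 5.3 A Large Market

Since $G(1,k)=1$, monotonicity is free when there are only two cost levels. Dominant strategies are not. A buyer can equalize expected quantities by using small suppliers often and large suppliers rarely. Under dominant strategies, each size then generates a separate rent.

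**Theorem 6** *For all $r\ge1$ and $k\ge2$, there is a sequence of instances with identically distributed suppliers along which $\mathrm{DS}/\mathrm{MON}$ has lower limit at least $\lfloor\log_2k\rfloor/16$.*

**Proof.** Let $m=\lfloor\log_2k\rfloor$ and let $Z$ be standard normal. For $q\ge0$ define $z_q$ by $\Pr(Z>z_q)=2^{-q-1}$, so that $z_0=0$. Put $\mu_q=z_q-z_{q-1}$. The normal hazard rate is increasing, and it integrates to $\ln2$ over each $[z_{q-1},z_q]$. Hence $\mu_1\ge\mu_2\ge\cdots$.

Let $n\to\infty$ and put $\nu=(k-1)\sqrt n/2$. For $q=1,\dots,m$, give type $(r,2^q)$ probability $\nu\mu_q2^{-q}/n$. Give every other type except $(0,1)$ and $(0,k)$ probability $n^{-2}$. Those two types share the remainder equally.

Let $C$ be the total capacity of the zero-cost suppliers. Set $Q=\lfloor E[C]\rfloor$ and $D=(Q-C)/\nu$. The following facts hold, and they remain true if one supplier is removed.

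- By the central limit theorem, $D$ converges in distribution to $Z$.
- By Chebyshev's inequality, the total capacity of type $(r,2^q)$, divided by $\nu$, converges in probability to $\mu_q$.
- With probability tending to one, none of the types of probability $n^{-2}$ is present.

*A cheap monotone mechanism.* Buy first from zero-cost suppliers, then from types $(r,2),(r,4),\dots,(r,2^m)$ in order, and then from the rest.

Type $(r,2^q)$ is used with probability at most $\Pr(Z>z_{q-1})+o(1)=2^{-q}+o(1)$. Any other positive-cost type is used with probability at most $2^{-m-1}+o(1)$, and has capacity below $2^{m+1}$. So there is $\eta_n\to0$ such that $A^h_{ij}\le1+\eta_n$ whenever $i\ge1$.

Apply Lemma 3 with $Y_{0j}=k$ and $Y_{ij}=1+\eta_n$ for $i\ge1$. The resulting monotone rule, with expected quantities $B$, has payments $iB_{ij}+R_{ij}(B)\le r(1+\eta_n)$. Thus

$$\mathrm{MON}\le nr(1+o(1)).$$

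*The lower bound.* Take any dominant-strategy mechanism. For $q=0,\dots,m-1$, let $I_q=(z_{q+1},z_{q+2}]$. These intervals are disjoint, and $\Pr(Z\in I_q)=2^{-q-3}$. Let $X_q$ be the quantity bought from the types $(r,2^l)$ with $q<l\le m$.

If $K$ is the total capacity of positive-cost suppliers, they must deliver at least $\min\{Q-C,K\}$. Now $K/\nu$ converges in probability to $z_m\ge z_{q+1}$. The positive-cost capacity not counted in $X_q$, divided by $\nu$, converges in probability to $z_q$. So on the event $D\in I_q$, the ratio $X_q/\nu$ is at least $\mu_{q+1}$ less an error that tends to zero in probability. Uniformly over mechanisms,

$$E\left[X_q\mathbf 1\{D\in I_q\}\right]\ge\nu\left(\mu_{q+1}2^{-q-3}-o(1)\right).\tag{10}$$

Let $D^{-h}$ be defined as $D$ is, with $h$ left out of $C$. It depends only on $t^{-h}$, and it equals $D$ whenever $h$ has positive cost. A supplier of cost $r$ delivers at most $w^h/r$. Also, $\sum_{l>q}\mu_l2^{-l}\le\mu_{q+1}2^{-q}$. By independence,

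$$E\left[X_q\mathbf 1\{D\in I_q\}\right]\le\frac{\nu\mu_{q+1}2^{-q}}{nr}\sum_hE\left[w^h\mathbf 1\{D^{-h}\in I_q\}\right].\tag{11}$$

By (10), the sum in (11) is at least $nr(1/8-o(1))$. Adding over the $m$ disjoint intervals gives $\sum_hE[w^h]\ge nr(m/8-o(1))$. Since $f_{0k}\to1/2$, Lemma 1(c) and (2) yield $\mathrm{DS}\ge nr(m/16-o(1))$. ■

We can now collect the bounds.

**Corollary 1** *Let $\Gamma(r,k)$ be the supremum of $\mathrm{DS}/\mathrm{OPT}$ over all instances. Then*

$$\tfrac1{24}\min\{k,\log_2(2rk)\}\le\Gamma(r,k)\le\min\{k,\ 4\log_2(2rk)\},$$

*and $\Gamma(r,k)\to k$ as $r\to\infty$. The limit is the same if only instances with two identically distributed suppliers are allowed.*

**Proof.** The upper bound follows from Theorem 4. The limit follows from Theorem 5 with $n=2$, $m=k$ and $b\to\infty$.

Taking $b=6$ in Theorem 5 gives $\Gamma\ge\frac12\min\{k,1+\lfloor\log_6r\rfloor\}$. If this minimum is $k$, we are done. Otherwise $k\ge2$ and $\log_2r\le6\Gamma$. Theorem 6 and $\mathrm{OPT}\le\mathrm{MON}$ give $\log_2k\le1+16\Gamma$. Since $\Gamma\ge1$, we conclude that $\log_2(2rk)\le24\Gamma$. ■

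## 6 Two Modeling Choices

*Verification.* The lower bounds do not require the buyer to verify capacities in advance. Suppose instead that inflation is possible but failure to deliver is fined. If $Q\ge k+n-1$, a supplier is asked for her full reported capacity whenever all her rivals have capacity 1. This event has positive probability, so a large enough fine deters inflation in a Bayesian mechanism. OPT and MON are then unchanged, and DS can only rise. For $k\ge2$, the condition on $Q$ holds in Theorem 2 for small $\varepsilon$ and large $n$, in Theorem 5 for $n\ge4$, and in Theorem 6 for large $n$.

*The lowest cost.* Adding $\kappa\ge0$ to every marginal cost adds the same amount to OPT, MON, DS and MER, namely $\kappa$ times the expected quantity bought. The upper bounds therefore hold for every $\kappa$, and each example persists for sufficiently small $\kappa>0$. The examples do need information rents to be a substantial part of the bill.

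## 7 Conclusion

In the regular case of procurement with capacitated suppliers, one greedy auction is optimal, monotone and truthful in dominant strategies. Without regularity these properties come apart. In the worst case, monotonicity costs a factor of exactly $G(r,k)$, and dominant strategies cost a factor of order $\min\{k,\log 2rk\}$. Ironing each unit separately gives a deterministic auction whose guarantee no randomized dominant-strategy mechanism can improve by more than a constant factor.

We have not determined the exact value of $\Gamma(r,k)$ for general finite $r$. Our ratios also concern the buyer's payment, and we make no corresponding claim about a seller's revenue.

## References

[1] Bedard, N. C., Goeree, J. K. and Sun, N. (2023), 'Multivariate Majorization in Principal-Agents Models,' arXiv:2308.13804.

[2] Bhat, S., Jain, S., Gujar, S. and Narahari, Y. (2015), 'An Optimal Bidimensional Multi-Armed Bandit Auction for Multi-unit Procurement,' arXiv:1502.06934.

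[3] Devanur, N. R., Haghpanah, N. and Psomas, C.-A. (2017), 'Optimal Multi-Unit Mechanisms with Private Demands,' arXiv:1704.05027.

[4] Fiat, A., Goldner, K., Karlin, A. R. and Koutsoupias, E. (2016), 'The FedEx Problem,' *ACM Conference on Economics and Computation*.

[5] Gershkov, A., Goeree, J. K., Kushnir, A., Moldovanu, B. and Shi, X. (2013), 'On the Equivalence of Bayesian and Dominant Strategy Implementation,' *Econometrica*, 81: 197-220.

[6] Gutmann, S., Kemperman, J. H. B., Reeds, J. A. and Shepp, L. A. (1991), 'Existence of Probability Measures with Given Marginals,' *Annals of Probability*, 19: 1781-1797.

[7] Iyengar, G. and Kumar, A. (2008), 'Optimal Procurement Mechanisms for Divisible Goods with Capacitated Suppliers,' *Review of Economic Design*, 12: 129-154.

[8] Malakhov, A. and Vohra, R. V. (2004), 'Single and Multi-Dimensional Optimal Auctions - A Network Approach,' Discussion Paper 1397, Northwestern University.

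[9] Malakhov, A. and Vohra, R. V. (2009), 'An Optimal Auction for Capacity Constrained Bidders: A Network Perspective,' *Economic Theory*, 39: 113-128.

[10] Manelli, A. M. and Vincent, D. R. (2010), 'Bayesian and Dominant-Strategy Implementation in the Independent Private-Values Model,' *Econometrica*, 78: 1905-1938.

[11] Myerson, R. (1981), 'Optimal Auction Design,' *Mathematics of Operations Research*, 6: 58-73.

[12] Robertson, T., Wright, F. T. and Dykstra, R. L. (1988), *Order Restricted Statistical Inference*, Wiley.

[13] Tang, P. and Wang, Z. (2016), 'Optimal Auctions for Negatively Correlated Items,' *ACM Conference on Economics and Computation*.

[14] Toikka, J. (2011), 'Ironing without Control,' *Journal of Economic Theory*, 146: 2510-2526.

[15] Yao, A. C.-C. (2015), 'An n-to-1 Bidder Reduction for Multi-item Auctions and its Applications,' *ACM-SIAM Symposium on Discrete Algorithms*.

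[16] Yao, A. C.-C. (2017), 'Dominant-Strategy versus Bayesian Multi-item Auctions: Maximum Revenue Determination and Comparison,' *ACM Conference on Economics and Computation*.

[17] Yin, Z. (2026), 'Optimal Multi-Item Auctions and the Cost of Dominant Strategies,' arXiv:2612.20462.
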